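\documentclass[11pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{myclaim}{Claim}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\title{On the Limits of Linear Relaxations for the Cardinality-Constrained Transportation Problem With Market Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polytope of the transportation problem with market choice is known to remain integral under a cardinality constraint when all demands are at most two~\cite{DDK}. We show how badly this fails at demand three. We construct instances with at most $N$ markets, unit supplies and demands at most three whose polytope is described by $O(N)$ inequalities. Once the number of rejected markets is bounded from above, every cost-independent linear relaxation of polynomial size, with extra variables allowed, has integrality gap at least $N/(\log N)^{O(1)}$ for nonnegative costs. This is optimal up to the polylogarithmic factor, since appending the constraint to the polytope always gives gap at most $N$. For the opposite constraint and the profit objective, we determine the exact worst-case gap of appending the constraint for every maximum demand $d\ge 2$. It equals $5/4$ for $d=3$ and tends to $2$.
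\end{abstract}

\section{Introduction and Main Results}

\subsection{Transportation Problem with Market Choice}

An instance of the transportation problem with market choice (TPMC)~\cite{DDK15} consists of a bipartite graph $G(V_1\cup V_2,E)$, a positive integer supply $s_i$ for each supplier $i\in V_1$, and a positive integer demand $d_j$ for each market $j\in V_2$. A market is either served in full ($z_j=0$) or rejected ($z_j=1$). The feasible set $X$ consists of all $(x,z)\in\mathbb{R}_+^{E}\times\{0,1\}^{V_2}$ with
\begin{align}
\sum_{i:(i,j)\in E}x_{ij}&=d_j(1-z_j) &&\forall j\in V_2,\label{eq:demand}\\
\sum_{j:(i,j)\in E}x_{ij}&\le s_i &&\forall i\in V_1.\label{eq:supply}
\end{align}
Given shipping costs $w$ and revenues $r$, one minimizes the \emph{cost} $w^\top x+r^\top z$. In this note $w$ and $r$ are not part of the instance. TPMC is strongly NP-hard, and it is polynomially solvable when all demands are at most two~\cite{DDK15}. Approximation algorithms are given in~\cite{AB}.

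\subsection{The Cardinality Constraint and Its Relaxations}

The cardinality-constrained problem (CCTPMC) allows at most $k$ rejections. Let
\[
X^k:=\conv\Big\{(x,z)\in X:\sum_j z_j\le k\Big\},\qquad
P^k:=\Big\{(x,z)\in\conv(X):\sum_j z_j\le k\Big\}.
\]
Damc{\i}-Kurt, Dey and K\"u\c{c}\"ukyavuz~\cite{DDK} proved that $X^k=P^k$ when all demands are at most two. They also gave an example with one demand equal to three in which $P^k$ has a fractional vertex.

That example leaves room for weaker statements. The set $P^k$ might still approximate $X^k$ well. Failing that, a short description of $\conv(X)$ might always lead to some short and reasonably accurate description of $X^k$, with the help of cutting planes and extra variables. The following standard notion~\cite{BFPS} covers all such linear descriptions.

\begin{definition}
Let $X^k\neq\emptyset$. A \emph{linear relaxation} is a polyhedron $Q$, in the variables $(x,z)$ and any number of further variables, whose projection contains $X^k$. Its \emph{size} is the number of inequalities describing it; equations are not counted. Its \emph{gap} is the infimum of all $\rho\ge1$ such that
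\[
\min_{X^k}\,(w^\top x+r^\top z)\le\rho\,\inf_{Q}\,(w^\top x+r^\top z)\qquad\text{for all }w,r\ge0.
\]
\end{definition}

Thus $Q$ may depend in any way on the instance and on $k$, but not on $w$ and $r$.

\begin{observation}\label{obs:upper}
If $k<|V_2|$, then the gap of $P^k$ is at most $k+1\le |V_2|$.
\end{observation}
\begin{proof}
Write a point of $P^k$ as a convex combination of points of $X$. Those with more than $k$ rejections have total weight at most $k/(k+1)$. The others lie in $X^k$ and have total weight at least $1/(k+1)$. All costs are nonnegative, so the bound follows.
\end{proof}

\subsection{CCTPMC with Demands at Most Three: Main Result}

We prove that at demand three no small relaxation does substantially better than Observation~\ref{obs:upper}, even when $\conv(X)$ has a very simple description.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all integers $t\ge2$ and $1\le N\le 2^t$ there are a TPMC instance with at most $N$ markets, unit supplies and demands at most three, and an integer $k$ with $X^k\ne\emptyset$, such that:
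\begin{enumerate}
\item $\conv(X)$ is described by \eqref{eq:demand}, \eqref{eq:supply}, $0\le z_j\le1$ and $0\le x_{ij}\le 1-z_j$;
\item every linear relaxation of $X^k$ of size at most $2^t$ has gap at least $N/t^{C}$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:main}. The choices $t=\lceil(\log_2N)^c\rceil$ and $t=\lceil N^{\epsilon/(2C)}\rceil$ give the following.

\begin{corollary}
Fix $c\ge1$ and $0<\epsilon<1$, and let $N$ be large. There is an instance as in Theorem~\ref{thm:main} on which every linear relaxation of size at most $2^{(\log_2N)^c}$ has gap at least $N/(\log N)^{O(c)}$. There is also one on which gap at most $N^{1-\epsilon}$ requires size $2^{N^{\Omega(\epsilon)}}$.
\end{corollary}

We compare Theorem~\ref{thm:main} with three lines of earlier work.
\begin{enumerate}
\item One side constraint on an easy polytope: The closest result is due to Jia, Svensson and Yuan~\cite{JSY}. Building on Rothvoss~\cite{Rot}, they show that bipartite perfect matchings with a prescribed number of red edges have no small \emph{exact} formulation. Theorem~\ref{thm:main} excludes approximate formulations as well, up to a factor that is almost the size of the instance.

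\item Approximate formulations: Braverman and Moitra~\cite{BM} exclude the factor $n^{1-\epsilon}$ for cliques in $n$-vertex graphs. Braun and Pokutta~\cite{BP} treat odd-cut inequalities weakened by a constant factor, and~\cite{OAI} extends this to semidefinite programs. Pelleriti and Pokutta~\cite{PP} prove exponential linear and semidefinite bounds for several problems, including bounded-degree stable set at every constant factor. In these results the polytope is hard without any side constraint. Here the single cardinality constraint causes the entire gap, and the bound is within a polylogarithmic factor of the dimension.

\item Facility location: TPMC is closely related to capacitated facility location~\cite{AB}. Kolliopoulos and Moysoglou~\cite{KM} give lower bounds for a restricted class of extended relaxations of that problem. Theorem~\ref{thm:main} puts no restriction on the form of the extension.
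\end{enumerate}
Theorem~\ref{thm:main} makes no claim about semidefinite relaxations or about general algorithms, and we have not tried to optimize $C$.

\subsection{The Opposite Constraint}

The integrality theorem of~\cite{DDK} also holds for a lower bound on $\sum_jz_j$, that is, when at most $\kappa$ markets may be served. In this case rejecting everything is feasible, and it is natural to maximize the \emph{profit} $\sum_jr_j(1-z_j)-w^\top x$. For $d\ge2$ define
\[
\gamma_d:=1+\max_{\kappa\in\{1,\dots,d\}}\frac{(\kappa-1)(d-\kappa)}{\kappa(d-1)}.
\]
Then $\gamma_2=1$, $\gamma_3=5/4$, $\gamma_4=4/3$, and $\gamma_d\to2$.

\begin{theorem}\label{thm:profit}
Let $d\ge2$, and consider a TPMC instance with demands at most $d$, any real $w,r$, and any integer $\kappa\ge0$. The maximum profit over $\{(x,z)\in\conv(X):\sum_j(1-z_j)\le\kappa\}$ is at most $\gamma_d$ times the maximum profit of a point of $X$ that serves at most $\kappa$ markets. For every $d$, the factor $\gamma_d$ is attained.
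\end{theorem}

For general subset selection problems with one budget, Lagrangian relaxation is known to lose essentially a factor of two~\cite{KST}. Theorem~\ref{thm:profit} gives the exact dependence on the demands for TPMC. The upper bound is proved in Section~\ref{sec:profit}, and the next example attains it.

\begin{example}
Take $d$ unit suppliers and $w=0$. One market has demand $d$ and revenue $\kappa$, and is adjacent to all suppliers. Each supplier also has a market of its own, with demand $1$ and revenue $1$. For $1\le\kappa\le d$ the best profit with at most $\kappa$ served markets is $\kappa$. Now give weight $(\kappa-1)/(d-1)$ to serving all small markets, and the remaining weight to serving the large one. This point has $\sum_j(1-z_j)=\kappa$ and profit $\kappa+(\kappa-1)(d-\kappa)/(d-1)$.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

One bad cost vector cannot prove the theorem, because one inequality would repair it. We therefore use a large family of cost vectors and a large family of solutions. We will show that, on suitable pairs, the average slacks of a small relaxation are close to polynomials of low degree. We then evaluate these polynomials at a fractional point where the cost is almost zero.

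Several ideas are borrowed. The passage from relaxations to rectangles is due to Yannakakis~\cite{Yan}. Hiding a forced defect among others by random relabeling goes back to Raz and Wigderson~\cite{RW}. Claim~\ref{cl:poly} adapts the polynomial method of Razborov~\cite{Raz} and Sherstov~\cite{She}. Claim~\ref{cl:decomp} adapts the rectangle decompositions of~\cite{GLMWZ,KMR,GPW}, with spread families in the spirit of~\cite{ALWZ}.

We may assume that $t$ exceeds a suitable absolute constant and that $N\ge t^{82}$. Otherwise $N/t^C\le1$ for large $C$, and an instance with one supplier and one unit market will do. Let $W=2^L$ be the largest power of two with $t^{81}W\le N$. Then $1\le L\le t-2$. Set
\[
D=t^4,\quad K=t^{10},\quad a=t^{11},\quad m=t^{38},\quad \delta=2^{-4t},\quad \Gamma=\{0,\dots,K\}^L.
\]

We work with \emph{tokens} of sorts $0,\dots,L$. A token of sort $\sigma$ has value $2^\sigma$. It is a \emph{bill} if $\sigma=L$ and a \emph{coin} otherwise. For $0\le\ell<L$, a \emph{cell of shape $\ell$} is a set of two tokens of sort $\ell$ and one token of each sort $\ell+1,\dots,L$. So a cell is a bill together with exact change for it. For $u=(u_0,\dots,u_{L-1})$ let
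\[
h_\sigma(u)=1+2u_\sigma+\sum_{\ell<\sigma}u_\ell\quad(\sigma<L),\qquad h_L(u)=1+\sum_{\ell<L}u_\ell .
\]
This is the number of tokens of sort $\sigma$ in a set made of one token of each sort and $u_\ell$ cells of each shape $\ell$. Fix a set $\Omega$ with $m\,h_\sigma(1,\dots,1)$ tokens of each sort $\sigma$.

\begin{definition}
A \emph{layout} is a partition $M$ of $\Omega$ into $m$ cells of each shape and $m$ singletons of each sort. Its parts are called \emph{blocks}. A \emph{purse} is a set $I\subseteq\Omega$ with exactly $h_\sigma(a,\dots,a)$ tokens of each sort $\sigma$. A pair $(I,M)$ has \emph{type} $u\in\Gamma$ if $I$ is a union of blocks of $M$, of which exactly $a-u_\ell$ are cells of shape $\ell$ for each $\ell$.
\end{definition}

In every purse the total value of the bills exceeds that of the coins by exactly one. In a pair of type $u$, the purse contains $h_\sigma(u)\le a$ singletons of sort $\sigma$. There are $2L+1\le2t$ \emph{kinds} of blocks (the shapes and the sorts), and a block has at most $t$ tokens. Hence $n:=|\Omega|\le2t^{40}$.

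Let $\cI$ and $\cM$ be the sets of purses and layouts. A \emph{rectangle} is a set $\cA\times\cB$ with $\cA\subseteq\cI$ and $\cB\subseteq\cM$. Theorem~\ref{thm:main} rests on two propositions.

\begin{proposition}\label{prop:instance}
There are an instance with at most $N$ markets, unit supplies and demands at most three that satisfies part~1 of Theorem~\ref{thm:main}, an integer $k$, points $\xi_I\in X^k$ for $I\in\cI$, and cost functions $c_M$ with nonnegative coefficients for $M\in\cM$, such that:
\begin{enumerate}
\item $c_M\ge W$ on $X^k$;
\item $c_M(\xi_I)\le NW$ for all pairs, and $c_M(\xi_I)=2W h_L(u)$ for pairs of type $u$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:key}
Let $\Phi=\sum_R\lambda_R\mathbf 1_R$ be a combination of rectangles with $\lambda_R\ge0$ and $\sum_R\lambda_R\le2^{2t+1}$, and let $\varepsilon\ge0$. If $\Phi(I,M)=h_L(u)-\varepsilon$ for every $u\in\Gamma$ and every pair of type $u$, then $\varepsilon\le2/W$.
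\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the instance of Proposition~\ref{prop:instance}. Let $Q$ have size at most $2^t$ and finite gap $\rho$, and lift each $\xi_I$ to a point of $Q$. The function $c_M-W/\rho$ is nonnegative on $Q$. By Farkas' lemma, on $Q$ it is a nonnegative combination of the constant $1$ and the slacks of the inequalities. Therefore
\[
\Phi(I,M):=\frac{c_M(\xi_I)}{2W}-\frac1{2\rho}=\sum_{i=0}^{2^t}p_i(I)q_i(M)
\]
with $p_i,q_i\ge0$. Every term is at most $N\le2^t$ on all pairs. Writing $p_i$ and $q_i$ as nonnegative combinations of their upper level sets expresses $p_iq_i$ as a nonnegative combination of rectangles of total weight $\max p_i\cdot\max q_i\le2^t$. Proposition~\ref{prop:key} now gives $1/(2\rho)\le2/W$. Hence $\rho\ge W/4\ge N/t^{82}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:instance}]
\emph{A digraph.} Each bill $b$ owns a butterfly network with nodes $(b,i,j)$, where $0\le i<2W$ and $0\le j\le L+1$. For $j\le L$ there are arcs from $(b,i,j)$ to $(b,i,j+1)$ and to $(b,i\oplus2^{L-j},j+1)$, where $\oplus$ is bitwise addition modulo two. The nodes $(b,i,0)$ with $i<W$ are \emph{sources}, and the $2W$ nodes $(b,i,L+1)$ are \emph{exits}. Each coin $c$ of sort $\ell$ owns $2^\ell$ \emph{sinks} $(c,i)$, $0\le i<2^\ell$. For every bill $b$ and every $0\le i<2^{\ell+1}$ there is an arc from $(b,i,0)$ to $(c,i\bmod2^\ell)$. This digraph has two properties.

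\begin{enumerate}
\item[(a)] In any cell, the sources of the bill can be joined to the sinks of the coins by node-disjoint paths that use only nodes owned by the cell. Indeed, let the shape be $\ell$. For $\ell\le\sigma<L$, one coin of sort $\sigma$ receives the sources with $2^\sigma\le i<2^{\sigma+1}$. The second coin of sort $\ell$ receives those with $i<2^\ell$.

\item[(b)] The sources of a bill can be joined to any $W$ of its exits by node-disjoint paths in its butterfly. This is the usual monotone routing~\cite{Lei}. Let the exits have rows $y_0<\dots<y_{W-1}$. After $j$ steps, the path from row $i$ to row $y_i$ is in the row with the leading $j$ bits of $y_i$ and the other bits of $i$. If the paths of $i<i'$ met there, then $y_{i'}-y_i<2^{L+1-j}\le i'-i$, which is impossible.
\end{enumerate}

Now replace each node by a directed path that has one node for each incident arc, with the entering arcs attached first. Ownership is inherited. A source becomes the first node of its path, and a sink or an exit becomes the last. Properties (a) and (b) persist, and all in-degrees and out-degrees are at most two. The original digraph has at most $2n^2W$ arcs, so the new one has at most $4n^2W$ nodes and $6n^2W$ arcs.

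\emph{The instance.} There is one unit supplier for each node. There are three for each arc, called its tail, head and private suppliers. The markets are as follows.
\begin{enumerate}
\item Each node $v$ that is not a source has a market $v^-$, adjacent to the supplier of $v$ and to the head suppliers of the arcs entering $v$.
\item Each node $v$ that is not a sink has a market $v^+$, adjacent to the supplier of $v$ and to the tail suppliers of the arcs leaving $v$.
\item Each arc has a market of demand one, adjacent to its three suppliers.
\end{enumerate}
The demand of $v^\pm$ is its number of neighbors, which is at most three. There are at most $14n^2W\le t^{81}W\le N$ markets. Let $k$ be one less than the number of markets $v^+$.

Consider the linear system in part~1 of the theorem. It is valid for $X$. It forces every shipment into $v^\pm$ to equal $y_v^\pm:=1-z_{v^\pm}$. After this substitution only the bounds $0$ and $1$ and the following rows remain, where $e=(v,v')$ ranges over the arcs:
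\[
y_v^-+y_v^+\le1,\qquad y_v^++x_e^{\rm tail}\le1,\qquad y_{v'}^-+x_e^{\rm head}\le1,\qquad
x_e^{\rm tail}+x_e^{\rm head}+x_e^{\rm priv}+z_e=1 .
\]
Each row has one entry in the columns $y^-,x^{\rm tail}$ and one in the columns $y^+,x^{\rm head}$. The other columns are unit vectors. So the matrix is the edge-node incidence matrix of a bipartite graph with unit columns appended, and it is totally unimodular. This proves part~1 of the theorem.

\emph{The costs.} Given $M$, call an arc \emph{internal} if the owners of its ends lie in the same block of $M$. The market of an internal arc has revenue $W$, and shipping to it from its private supplier costs $W$. If $v$ is an exit of a bill that is a singleton of $M$, then $v^-$ has revenue $1$. All other coefficients of $c_M$ are zero.

Suppose that a point of $X$ costs less than $W$. For fixed $z$ we have a transportation problem, so we may assume that $x$ is integral. The market of each internal arc $(v,v')$ is then served by its tail or head supplier, so $v^+$ or $v'^-$ is rejected. Each singleton bill has at least $W$ exits $v$ for which $v^-$ is served, and hence $v^+$ is rejected. By (a) and (b) there are node-disjoint paths of internal arcs, one from every source, each ending at a sink or at such an exit. Associate with each market $v^+$ the set
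\begin{itemize}
\item $\{v^+,v'^-\}$, if $(v,v')$ is an arc of one of the paths;
\item $\{v^+\}$, if $v$ is an exit at which a path ends;
\item $\{v^+,v^-\}$, if $v$ is on no path.
\end{itemize}
These $k+1$ sets are disjoint, and each contains a rejected market. Thus $c_M\ge W$ on $X^k$.

\emph{The solutions.} Given $I$, let $S$ be the set of nodes owned by tokens of $I$. In $\xi_I$, serve $v^+$ for $v\in S$ and $v^-$ for $v\notin S$, and reject the other node markets. Serve the market of an arc $(v,v')$ from its tail supplier if $v\notin S$, from its head supplier if $v,v'\in S$, and from its private supplier otherwise. The number of rejections is
\[
k+1-|\{\text{sources in }S\}|+|\{\text{sinks in }S\}|=k.
\]
Each market contributes at most $W$ to $c_M(\xi_I)$. If $(I,M)$ has type $u$, then no internal arc leaves $S$. The cost then comes only from the $2W$ exits of each of the $h_L(u)$ singleton bills in $I$.
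\end{proof}

It remains to prove Proposition~\ref{prop:key}. Let $\mu_u$ be the uniform distribution on pairs of type $u$. By a \emph{relabeling} we mean a permutation of $\Omega$ that preserves sorts. Relabelings act transitively on the pairs of type $u$, and also on such pairs with a distinguished singleton of a given sort in the purse. A rectangle is \emph{pinned} at a token $\omega$ if $\omega\in I$ and $\{\omega\}\in M$ for all its pairs $(I,M)$.

\begin{myclaim}\label{cl:poly}
For every rectangle $R$, the function $u\mapsto\mu_u(R)$ on $\Gamma$ is within $3^{-D/2}$ of a polynomial of total degree at most $D$. If $R$ is pinned at a token of sort $\sigma$, then the same holds for $u\mapsto\mu_u(R)/h_\sigma(u)$.
\end{myclaim}
\begin{proof}
Since $m\ge1+2Kt$, we can partition $\Omega$ into one marked token of each sort, $m+2K$ cells of each shape, and further singletons. For each shape, arrange $4K$ of the cells into $K$ quadruples, and reserve $a-K$ of the other cells.

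Form a purse from the marked tokens, the reserved cells, and one random cell of each quadruple. Independently, form a layout from the partition by breaking two random cells of each quadruple into singletons. For a quadruple $q$, let $\chi_q=-1$ if the cell taken by the purse is broken, and $\chi_q=1$ otherwise. These signs are independent and uniform. Condition on $\chi=\eta$, where $\eta$ has $u_\ell$ negative entries in shape $\ell$. The pair then has type $u$, and after a uniformly random relabeling it has law $\mu_u$.

For a fixed relabeling, the indicator of $R$ is a product $fg$. Here $f$ is a $0/1$ function of the choices for the purse, and $g$ is one of the choices for the layout. We have
\[
\EE[fg\mid\chi=\eta]=\EE\Big[fg\prod_q(1+\eta_q\chi_q)\Big]=\sum_S\Big(\prod_{q\in S}\eta_q\Big)\,\EE\Big[fg\prod_{q\in S}\chi_q\Big].
\]
For one quadruple, $\chi_q$ is a $4\times6$ sign matrix whose rows and columns sum to zero. Distinct rows have correlation $-1/3$. As an operator between the $L^2$ spaces of the uniform distributions, it therefore has norm $3^{-1/2}$, and both it and its adjoint annihilate constants. Let $f=\sum_Sf_S$ and $g=\sum_Sg_S$ be the orthogonal decompositions on the product spaces \cite[Section~8.3]{OD}. The coefficient of $S$ above depends only on $f_S$ and $g_S$, and its absolute value is at most $3^{-|S|/2}\|f_S\|_2\|g_S\|_2$. By Cauchy--Schwarz, the terms with $|S|>D$ contribute at most $3^{-D/2}$.

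Drop these terms, and average over the relabeling and over all $\eta$ with the given $u$. The average of a monomial of degree $j$ in $\eta$ is a polynomial of degree at most $j$ in $u$; this is Minsky--Papert symmetrization~\cite{MP} within each shape. The first statement follows.

Now let $R$ be pinned at a token $\omega$ of sort $\sigma$. Given the relabeled pair, the image of the marked token of sort $\sigma$ is uniform among the $h_\sigma(u)$ singletons of that sort in the purse. So $\mu_u(R)/h_\sigma(u)$ is the probability that the pair lies in $R$ and this image is $\omega$. The latter condition depends only on the relabeling, so the same argument applies.
\end{proof}

We will evaluate these polynomials at the point $u^*$ with $u^*_\ell=-2^{-\ell-1}$. It satisfies
\begin{equation}\label{eq:ustar}
h_\sigma(u^*)=0\quad(\sigma<L),\qquad h_L(u^*)=1/W,\qquad \|u^*\|_1<1 .
\end{equation}
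Informally, $u^*$ describes a purse with no singleton coins and a $1/W$ fraction of a singleton bill.

\begin{myclaim}\label{cl:extrap}
If a polynomial $P$ has total degree at most $D+1$ and $|P|\le H$ on $\Gamma$, then $|P(u^*)-P(0)|\le H/128$.
\end{myclaim}
\begin{proof}
Let $H'$ be the maximum of $|P|$ on the box $[-1,K]^L$. Markov's inequality~\cite{Che} says that a univariate polynomial of degree $j$, bounded by $H'$ on an interval of length $\lambda$, has derivative bounded by $2j^2H'/\lambda$ there. So all partial derivatives of $P$ are bounded by $4H'/t^2$ on the box. Every point of the box is within $\ell_1$-distance $L\le t$ of $\Gamma$. Hence $H'\le H+4H'/t$, and $H'\le2H$. By \eqref{eq:ustar}, $|P(u^*)-P(0)|\le8H/t^2$.
\end{proof}

Next we identify rectangles whose measure cannot grow much with $u$. For $U\subseteq\Omega$, let $\cI_U$ be the set of purses containing $U$, and let $\alpha(\cA,U)=|\cA\cap\cI_U|/|\cI_U|$, taken to be $0$ if $\cI_U=\emptyset$. A family $\cA\subseteq\cI_U$ is \emph{spread over $U$} if
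\begin{equation}\label{eq:spread}
\alpha(\cA,U\cup T)\le16^{\lceil|T|/t\rceil}\,\alpha(\cA,U)\qquad\text{for all }T\subseteq\Omega\setminus U .
\end{equation}
For a set $F$ of disjoint blocks, let $\cM_F$ be the set of layouts containing them.

Suppose that $F$ consists of at most $4t^2$ cells, with union $U$, and put $\pi_u(F)=\mu_u(\cI_U\times\cM_F)$. Under $\mu_u$ the layout is uniform and the purse takes $a-u_\ell$ random cells of shape $\ell$. Hence $0<\pi_u(F)\le\pi_0(F)$. Conditioned on $\cI_U\times\cM_F$, the purse is uniform in $\cI_U$ by symmetry. Thus
\begin{equation}\label{eq:measure}
\mu_u(\cA\times\cM_F)=\pi_u(F)\,\alpha(\cA,U)\qquad\text{for all }\cA\subseteq\cI_U .
\end{equation}

\begin{myclaim}\label{cl:flat}
Let $F$ and $U$ be as above, let $\cA$ be spread over $U$, and let $\cB\subseteq\cM_F$. Then for every $u\in\Gamma$,
\[
\mu_u(\cA\times\cB)\le64\,\mu_0(\cA\times\cB)+16\,\delta\,\mu_0(\cA\times\cM_F).
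\]
\end{myclaim}
\begin{proof}
We may assume that $\alpha:=\alpha(\cA,U)>0$. Let $f=\mathbf 1_{\cA}/\alpha$, let $M$ be uniform in $\cM_F$, and let $\beta=\Pr[M\in\cB]$. Under $\mu_u$ conditioned on $\cI_U\times\cM_F$, the purse consists of $U$ and a prescribed number, at most $a$, of random blocks of each kind from $M\setminus F$. We call this a \emph{draw} from $M\setminus F$, and define draws from subcollections in the same way. Let $Z_u=Z_u(M)$ be the mean of $f$ over a draw from $M\setminus F$. Then
\begin{equation}\label{eq:Z}
\mu_u(\cA\times\cB)=\pi_u(F)\,\alpha\,\EE[Z_u\mathbf 1_{\cB}].
\end{equation}

\begin{enumerate}
\item We begin with two estimates. Let $I$ be uniform in $\cI_U$, and let $J\subseteq\Omega\setminus U$ satisfy $|J|\le m/(32a)$. Given that $I$ contains some set, it contains any one further token with probability at most $a/m$. So $\Pr[I\cap J=T\mid T\subseteq I]\ge1/2$ for $T\subseteq J$, whenever the condition is possible. By \eqref{eq:spread} we also have $\EE[f\,\mathbf 1_{I\cap J\ne\emptyset}]\le16a|J|/m\le1/2$. Consequently
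\begin{equation}\label{eq:trace}
\EE[f\mid I\cap J=T]\le2\cdot16^{\lceil|T|/t\rceil},\qquad \EE[f\mid I\cap J=\emptyset]\ge1/2 .
\end{equation}

Next, consider a draw from a collection with at least $m'$ blocks of each kind, of which at most $b$ of each kind are called old. Suppose that $m'\ge60tab$, and let $Y$ be the number of old blocks drawn. Any $j$ given blocks are all drawn with probability at most $(a/m')^j$. Expanding $16^Y=(1+15)^Y$ gives
\begin{equation}\label{eq:old}
\EE[16^Y]\le(1+15a/m')^{2tb}\le e^{1/2}\le2 .
\end{equation}

\item We bound $Z_u$ from above. Let $I_1,\dots,I_{4t}$ be draws from $M\setminus F$ that are independent given $M$. Condition on $I_1,\dots,I_{i-1}$, but not on $M$, and let $J$ be their union minus $U$. Then $|J|\le8t^3a\le m/(32a)$. The conditional law is invariant under the relabelings that fix $U\cup J$ pointwise. So, given also $T=I_i\cap J$, the purse $I_i$ is uniform among the members of $\cI_U$ that meet $J$ in $T$.

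Call the blocks inside $J$ old. The set $T$ is the union of the $Y$ old blocks in $I_i$, so $\lceil|T|/t\rceil\le Y$. For each $M$, \eqref{eq:old} applies with $b=4ta$ and $m'=m-4t^2$. Together with \eqref{eq:trace}, this gives
\[
\EE[f(I_i)\mid I_1,\dots,I_{i-1}]\le4 .
\]
It follows that $\EE[Z_u^{4t}]=\EE\prod_if(I_i)\le4^{4t}$, and so $\EE[Z_u\mathbf 1_{Z_u>8}]\le8^{1-4t}4^{4t}=8\delta$. Hence
\begin{equation}\label{eq:up}
\EE[Z_u\mathbf 1_{\cB}]\le8(\beta+\delta).
\end{equation}

\item We bound $Z_0$ from below. Choose uniformly at random disjoint subcollections $M_1,\dots,M_{512t}$ of $M\setminus F$, each with $m'=60ta^2$ blocks of every kind. Together they contain $O(t^{26})$ tokens, which is less than $m/(32a)=t^{27}/32$. Let $Z^{(i)}$ be the mean of $f$ over a draw from $M_i$, with the block numbers of type $0$. Then $\EE[Z^{(i)}\mid M]=Z_0$.

Condition on $M_1,\dots,M_{i-1}$, but not on $M$, and let $J$ be the set of their tokens. By symmetry, a draw $I$ from $M_i$ is uniform among the members of $\cI_U$ that avoid $J$. By \eqref{eq:trace}, the conditional mean of $Z^{(i)}$ lies in $[1/2,2]$. Let $I'$ be a second draw from $M_i$. Apply the argument of step~2 to the set $J\cup(I\setminus U)$, with $b=a$. It shows that the conditional mean of $f(I')$, given also $I$, is at most $4$. So the conditional second moment of $Z^{(i)}$ is at most $8$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
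\[
\EE\big[e^{-Z^{(i)}/16}\mid M_1,\dots,M_{i-1}\big]\le1-\tfrac1{32}+\tfrac1{64}\le e^{-1/64}.
\]
By Jensen's inequality, $\EE[e^{-32tZ_0}]\le\EE\prod_ie^{-Z^{(i)}/16}\le e^{-8t}$. Thus $\Pr[Z_0\le1/8]\le e^{-4t}\le\delta$, and
\begin{equation}\label{eq:low}
\EE[Z_0\mathbf 1_{\cB}]\ge(\beta-\delta)/8 .
\end{equation}
\end{enumerate}
By \eqref{eq:up} and \eqref{eq:low}, $\EE[Z_u\mathbf 1_{\cB}]\le64\,\EE[Z_0\mathbf 1_{\cB}]+16\delta$. The claim follows from \eqref{eq:measure}, \eqref{eq:Z} and $\pi_u(F)\le\pi_0(F)$.
\end{proof}

Call $\cA\times\cM_F$ a \emph{spread rectangle} if $\cA$ and $F$ are as in Claim~\ref{cl:flat}.

\begin{myclaim}\label{cl:decomp}
For every $\cA\subseteq\cI$ there are $2^{O(t^3\log t)}$ disjoint rectangles inside $\cA\times\cM$, each pinned or spread, such that the uncovered part of $\cA\times\cM$ has $\mu_u$-measure at most $\delta$ for every $u\in\Gamma$.
\end{myclaim}
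\begin{proof}
We describe a recursive procedure on states $(\cC,F,j)$. Here $0\le j\le4t$, the set $F$ consists of at most $tj$ disjoint cells with union $U$, and $\cC\subseteq\cI_U$. The state stands for the rectangle $\cC\times\cM_F$. We start from $(\cA,\emptyset,0)$.
\begin{enumerate}
\item Put $\cC_1=\cC$. As long as $\cC_i$ is not spread over $U$, choose a set $T_i$ violating \eqref{eq:spread}, and put $\cA_i=\cC_i\cap\cI_{U\cup T_i}$ and $\cC_{i+1}=\cC_i\setminus\cA_i$. When $\cC_i$ is spread (possibly empty), output $\cC_i\times\cM_F$.

\item For each $T_i$ let $j_i=\lceil|T_i|/t\rceil\ge1$. If $j+j_i>4t$, abandon $\cA_i\times\cM_F$. Otherwise partition $\cM_F$ into classes $\cM_{F'}$, where $F'$ consists of $F$ and the blocks of the layout that meet $T_i$. There are two cases:
\begin{enumerate}
\item $F'$ contains a singleton. Its token lies in $T_i$, so $\cA_i\times\cM_{F'}$ is pinned. Output it.
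\item $F'$ consists of cells, with union $U'$. Continue with the state $(\cA_i\cap\cI_{U'},F',j+j_i)$. The pairs omitted here have measure zero, since their purses split a block.
\end{enumerate}
\end{enumerate}

The output rectangles are disjoint and do not depend on $u$. Each is determined by the sequence of sets $T_i$ that led to it and the blocks meeting them. These sets have at most $4t^2$ tokens in total. For each token we record the token, its block, and whether it starts a new set, which leaves at most $2n(n+1)^t$ possibilities. This gives the stated count.

Fix $u$ and write $\pi=\pi_u$. We show by downward induction on $j$ that the measure left uncovered in a state is at most
\begin{equation}\label{eq:loss}
2^{j-4t}\,\pi(F)\sqrt{\alpha(\cC,U)} .
\end{equation}
For the initial state this is at most $\delta$, as required.

Let $\beta_i=\alpha(\cC_i,U)$, $\theta_i=\alpha(\cC_i,U\cup T_i)$ and $q_i=|\cI_{U\cup T_i}|/|\cI_U|$. Then $q_i\theta_i=\beta_i-\beta_{i+1}$ and $\theta_i>16^{j_i}\beta_i$. The rectangles $\cI_{U'}\times\cM_{F'}$ arising from $T_i$ in case (b) are disjoint subsets of $\cI_{U\cup T_i}\times\cM_F$. So \eqref{eq:measure} gives
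\[
\sum_{F'}\pi(F')\le\pi(F)q_i,\qquad \sum_{F'}\pi(F')\,\alpha(\cA_i,U')\le\pi(F)q_i\theta_i .
\]
By induction and Cauchy--Schwarz, the uncovered measure in $\cA_i\times\cM_F$ is at most $2^{j+j_i-4t}\pi(F)q_i\sqrt{\theta_i}$. The same bound holds if this rectangle is abandoned, since its measure is $\pi(F)q_i\theta_i$. (For $j=4t$ this is the only case.) Finally,
\[
2^{j_i}q_i\sqrt{\theta_i}=2^{j_i}\frac{\beta_i-\beta_{i+1}}{\sqrt{\theta_i}}\le\frac{\beta_i-\beta_{i+1}}{2\sqrt{\beta_i}}\le\sqrt{\beta_i}-\sqrt{\beta_{i+1}} .
\]
Summing over $i$ proves \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
For each rectangle $R=\cA\times\cB$ of $\Phi$, apply Claim~\ref{cl:decomp} to $\cA$, intersect the resulting pieces with $R$, and give them weight $\lambda_R$. Choose one pin for each pinned piece. Averaging $\Phi$ over $\mu_u$ gives
\begin{equation}\label{eq:identity}
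h_L(u)-\varepsilon=A(u)+\sum_{\sigma=0}^Lh_\sigma(u)B_\sigma(u)+e(u)\qquad(u\in\Gamma).
\end{equation}
Here $A(u)$ is the weighted measure of the pieces that come from spread rectangles, $h_\sigma(u)B_\sigma(u)$ is that of the pieces with a pin of sort $\sigma$, and $e(u)$ is that of the uncovered parts. All terms are nonnegative, so $0\le B_L\le1$. Since $\delta\sum_R\lambda_R\le2\cdot4^{-t}$, we have $e(u)=O(4^{-t})$. The spread rectangles belonging to one $R$ are disjoint, so Claim~\ref{cl:flat} gives
\[
0\le A(u)\le64A(0)+O(4^{-t}).
\]

By Claim~\ref{cl:poly}, there are polynomials $\tilde A$ and $\tilde B_\sigma$ of degree at most $D$ that approximate $A$ and $B_\sigma$ on $\Gamma$ with error at most $2^{O(t^3\log t)}3^{-t^4/2}\le\delta$. We apply Claim~\ref{cl:extrap} three times.
\begin{enumerate}
\item For $\tilde A$ it gives $\tilde A(u^*)\ge A(0)-\frac{64}{128}A(0)-O(4^{-t})\ge-O(4^{-t})$.
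\item For $\tilde B_L$ it gives $\tilde B_L(u^*)\ge-\delta-(1+\delta)/128\ge-1/64$.
\item The polynomial $h_L-\varepsilon-\tilde A-\sum_\sigma h_\sigma\tilde B_\sigma$ has degree at most $D+1$. By \eqref{eq:identity} and $h_\sigma\le a$, its absolute value is $O(4^{-t})$ on $\Gamma$. Hence the same is true at $u^*$.
\end{enumerate}
By \eqref{eq:ustar}, the terms with $\sigma<L$ vanish at $u^*$. Therefore
\[
\frac1W-\varepsilon\ \ge\ \tilde A(u^*)+\frac{\tilde B_L(u^*)}W-O(4^{-t})\ \ge\ -\frac1{64W}-O(4^{-t}).
\]
As $W\le2^t$ and $t$ is large, $\varepsilon\le2/W$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:profit}}\label{sec:profit}

As in~\cite{DDK}, we examine the edges of $\conv(X)$. The argument for the next claim follows Chv\'atal's adjacency criterion for stable sets~\cite{Chv}.

\begin{myclaim}\label{cl:edge}
Let all demands be at most $d$, where $d\ge2$. If adjacent vertices $(x^1,z^1)$ and $(x^2,z^2)$ of $\conv(X)$ serve $\alpha$ and $\beta$ markets, respectively, then $\beta\le(d-1)\alpha+1$.
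\end{myclaim}
\begin{proof}
Both vertices are integral, since fixing $z$ leaves a transportation polytope. Let $S_1$ be the set of markets served only by the first, and $S_2$ the set of those served only by the second. View $x^2-x^1$ as a flow, directed toward the market on the edges where it is positive and away from it on the others. Decompose it into unit cycles and unit paths, with each path leading from a node of net outflow to a node of net inflow. A market $j\in S_1$ starts $d_j$ paths, a market $j\in S_2$ ends $d_j$ paths, and all other path ends are suppliers.

Form a graph on $S_1\cup S_2$ with one edge for each path between two markets. Suppose that it is disconnected, and let $S$ be a component. Change $(x^1,z^1)$ by adding all paths with an end in $S$ and switching $z$ on $S$. Make the opposite change to $(x^2,z^2)$. Every shipment and every supplier's load stays between its two original values, so both new points lie in $X$. They have the same midpoint as the two vertices, and their $z$-vectors differ from $z^1$ and $z^2$. This contradicts adjacency.

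The graph is therefore connected, and it has at most $d|S_1|$ edges. So $|S_2|\le(d-1)|S_1|+1$. Adding the markets served by both vertices preserves this inequality.
\end{proof}

Let $\mathrm{OPT}\ge0$ be the best profit of a point of $X$ serving at most $\kappa$ markets, and take an optimal vertex of the relaxation. If it is a vertex of $\conv(X)$, there is nothing to prove. Otherwise it lies inside an edge of $\conv(X)$ whose ends serve $\alpha<\kappa$ and $\beta>\kappa$ markets, with weight $(\kappa-\alpha)/(\beta-\alpha)$ on the second end. By Claim~\ref{cl:edge}, this requires $d\ge3$ and $\alpha\ge1$.

The first end has profit at most $\mathrm{OPT}$. The second has profit at most $(\beta/\kappa)\mathrm{OPT}$, since we may keep its $\kappa$ most profitable markets together with their shipments. So the relaxation has value at most $(1+g)\mathrm{OPT}$, where
\[
g=\frac{(\kappa-\alpha)(\beta-\kappa)}{\kappa(\beta-\alpha)} .
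\]
This expression increases with $\beta$. If $\alpha=1$, then $\beta\le d$ and $g\le\gamma_d-1$.

Let $\alpha\ge2$. Since $\kappa+\alpha\beta/\kappa\ge2\sqrt{\alpha\beta}$, we have $g\le(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. Hence $g\le\gamma_d-1$ whenever
\[
\frac\beta\alpha\le\tau_d:=\Big(\frac{\gamma_d}{2-\gamma_d}\Big)^2 .
\]
Claim~\ref{cl:edge} gives $\beta/\alpha\le d-1+1/\alpha$. Appendix~A shows that $\tau_d\ge d-1/2$ for $d\ne6$, and that $\tau_6=49/9>16/3$. This leaves only $d=6$ and $\alpha=2$. In that case
\[
g\le\frac{(\kappa-2)(11-\kappa)}{9\kappa}\le\frac25=\gamma_6-1,
\]
because $(\kappa-5)(5\kappa-22)\ge0$ for every integer $\kappa$. This proves Theorem~\ref{thm:profit}.

\begin{thebibliography}{99}
\small
\bibitem{AB} K.~Aardal and P.~Le~Bodic. Approximation algorithms for the transportation problem with market choice and related models. arXiv:1410.1409, 2014.
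\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.
\bibitem{BFPS} G.~Braun, S.~Fiorini, S.~Pokutta, and D.~Steurer. Approximation limits of linear programs (beyond hierarchies). \emph{Mathematics of Operations Research}, 40, 2015.
\bibitem{BP} G.~Braun and S.~Pokutta. The matching problem has no fully-polynomial size linear programming relaxation schemes. arXiv:1403.6710, 2014.
\bibitem{BM} M.~Braverman and A.~Moitra. An information complexity approach to extended formulations. In \emph{Proc. STOC}, 2013.
\bibitem{Che} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{Chv} V.~Chv\'atal. On certain polytopes associated with graphs. \emph{Journal of Combinatorial Theory, Series B}, 18, 1975.
\bibitem{DDK} P.~Damc{\i}-Kurt, S.~S. Dey, and S.~K\"u\c{c}\"ukyavuz. On a cardinality-constrained transportation problem with market choice. arXiv:1412.8723, 2014.
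\bibitem{DDK15} P.~Damc{\i}-Kurt, S.~S. Dey, and S.~K\"u\c{c}\"ukyavuz. On the transportation problem with market choice. \emph{Discrete Applied Mathematics}, 181, 2015.
\bibitem{GLMWZ} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM Journal on Computing}, 45, 2016.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. In \emph{Proc. FOCS}, 2017.
\bibitem{JSY} X.~Jia, O.~Svensson, and W.~Yuan. The exact bipartite matching polytope has exponential extension complexity. arXiv:2211.09106, 2022.
\bibitem{KM} S.~G. Kolliopoulos and Y.~Moysoglou. Extended formulation lower bounds via hypergraph coloring? arXiv:1410.1150, 2014.
\bibitem{KMR} P.~K. Kothari, R.~Meka, and P.~Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{Proc. STOC}, 2017.
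\bibitem{KST} A.~Kulik, H.~Shachnai, and G.~Tamir. On Lagrangian relaxation and reoptimization problems. arXiv:1512.06736, 2015.
\bibitem{Lei} F.~T. Leighton. \emph{Introduction to Parallel Algorithms and Architectures}. Morgan Kaufmann, 1992.
\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{OAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
\bibitem{PP} N.~Pelleriti and S.~Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
\bibitem{RW} R.~Raz and A.~Wigderson. Monotone circuits for matching require linear depth. \emph{Journal of the ACM}, 39, 1992.
\bibitem{Raz} A.~A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izvestiya: Mathematics}, 67, 2003.
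\bibitem{Rot} T.~Rothvoss. The matching polytope has exponential extension complexity. \emph{Journal of the ACM}, 64, 2017.
\bibitem{She} A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40, 2011.
\bibitem{Yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 1991.
\end{thebibliography}

\section*{Appendix A}

\begin{proposition}
We have $\tau_6=49/9$, and $\tau_d\ge d-1/2$ for all other $d\ge3$.
\end{proposition}
\begin{proof}
For $d\le9$ the values are as follows.
\[
\begin{array}{c|ccccccc}
d&3&4&5&6&7&8&9\\\hline
\gamma_d&5/4&4/3&11/8&7/5&13/9&31/21&3/2\\
\tau_d&25/9&4&121/25&49/9&169/25&961/121&9
\end{array}
\]
Let $d\ge10$, and put $p=\sqrt{4d+1}$ and $q=\sqrt{4d-2}$. Choose a positive integer $\kappa$ with $\kappa(\kappa-1)\le d\le\kappa(\kappa+1)$. Then $|\kappa-d/\kappa|\le1$, so $\kappa+d/\kappa\le p$. Hence
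\[
2-\gamma_d\le\frac{\kappa+d/\kappa-2}{d-1}\le\frac{p-2}{d-1}.
\]
Moreover, $pq\le(p^2+q^2)/2=4d-1/2$ and $p-q=3/(p+q)\le1/4$. Thus $(p-2)(q+2)\le4(d-1)$, and
\[
\sqrt{\tau_d}=\frac2{2-\gamma_d}-1\ge\frac{2(d-1)}{p-2}-1\ge\frac q2=\sqrt{d-1/2}.\qedhere
\]
\end{proof}

\end{document}
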